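# Nearly Truthful and Fair Allocation of Public Goods Without Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of public goods among strategic agents when payments are not available. Existing mechanisms that are approximately truthful and approximately in the core rely on having many more agents than goods. Without that assumption, the best known guarantee comes from maximizing Nash welfare, where misreporting can nearly double an agent's utility.

We show that this gain can be made arbitrarily small at a constant cost in fairness. Let utilities be nonzero, nonnegative, continuous, and concave on a compact convex set of allocations. For every $\epsilon\in(0,1/2]$, we give a randomized mechanism in which misreporting raises an agent's expected utility by a factor of at most $1+\epsilon$. In terms of expected utilities, its output lies in the $O(\epsilon^{-1}\log(1/\epsilon))$-approximate core. Neither guarantee depends on the number of agents or goods. For linear utilities, a deterministic mechanism achieves both. The randomized mechanism draws jointly private welfare weights and always outputs a Pareto efficient allocation. Among mechanisms that always do so, a core factor of $\Omega(\epsilon^{-1/5})$ is unavoidable.

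## Chapter 1. Introduction

Dividing a city's budget among projects and filling a cache shared by many tenants are both public good allocation problems. One allocation is chosen, every agent consumes it, and the agents disagree about its value.

In the basic model there are $n$ agents and $m$ divisible goods. Good $j$ has size $s_j$, and an allocation $z\in[0,1]^m$ must fit in a capacity $c$. The standard fairness requirement is the core: no group should prefer what it could buy with its proportional share of the capacity. In the $\alpha$-approximate core, no group can improve in this way by a factor larger than $\alpha$.

Fairness invites free riding. Suppose a tenant reads both a popular table and a log file that nobody else uses. A fair policy counts the table toward her share. If she conceals her interest in the table, it is cached anyway, and more of her share goes to the log file. The *incentive ratio* of a mechanism is the largest factor by which such a misreport can raise an agent's utility.

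There are two main positive results. Fain et al. [9], Kananian [16], and Kananian et al. [17] make the allocation differentially private, so that no report has much effect on it. This approach targets markets in which $n$ is much larger than $m$. For markets of any size, Aziz et al. [1] show that maximizing Nash welfare has incentive ratio 2. They also show that 2 cannot be improved within three natural classes of rules.

Differentially private allocations cannot serve markets of every size. Let the goods have unit size, let $c=n$, and let each agent want a single good chosen independently and uniformly at random. Everyone can receive utility 1, so an $\alpha$-core outcome has average utility at least $1/(4\alpha)$. An $(\epsilon,\delta)$-differentially private allocation gives each agent expected utility at most $e^\epsilon n/m+\delta$. When goods are plentiful, a fair mechanism must therefore respond strongly to individual reports.

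In this work, we show that such a mechanism can still be nearly truthful.

> **Main result.** For nonzero, nonnegative, continuous concave utilities on any compact convex set, and for every $\epsilon\in(0,1/2]$, there is a mechanism without payments that has incentive ratio at most $1+\epsilon$ and outputs a lottery in the $O(\epsilon^{-1}\log(1/\epsilon))$-core. Both guarantees concern expected utilities, and the hidden constant is absolute.

To our knowledge, no mechanism with incentive ratio below 2 was known to guarantee a constant approximation of the core, even for approval utilities. Our mechanism needs no prior and never blocks an agent from using a good. Since lotteries form a convex set, the result also covers every social choice problem with finitely many alternatives and nonzero, nonnegative cardinal utilities.

The mechanism maximizes a weighted sum of slightly concavified utilities. The weights come from a density that decays exponentially in the optimal weighted welfare. An agent's report has a large effect on her own weight, and the density makes honesty almost her best way to use that weight. Her report has little effect on the joint distribution of the other weights. Thus privacy is imposed on the weights, while the allocation is free to reveal individual preferences.

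We define the model in §3 and state the mechanism and its guarantees in §4. Privacy of the weights is proved in §5 and used in §6 to bound the incentive ratio. §7 establishes fairness. §8 shows that an efficient mechanism cannot avoid a polynomial dependence on $1/\epsilon$.

## Chapter 2. Related Works

### 2.1 Truthful allocation with blocking

The partial allocation mechanism of Cole et al. [7] is truthful and gives each agent a $1/e$ fraction of her proportionally fair utility. It imitates VCG payments by discarding part of an agent's bundle. Pu et al. [23] and Friedman et al. [11] use blocking for a similar purpose in cache allocation. These methods require a way to penalize one agent without changing what the others receive, which our model lacks. We use the VCG notion of externality, but only in the analysis.

### 2.2 Participatory budgeting and core

Fain et al. [9, 10] developed the core for participatory budgeting and related it to Nash welfare. Ebadian et al. [8] study approximate proportional fairness, which implies an approximate core.

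Brandl et al. [4] prove that no truthful and efficient budget division rule guarantees positive utility to all agents. Aziz et al. [1] relax truthfulness using the incentive ratio, a measure first studied for Fisher markets [6]. Their lower bound of 2 applies to three classes:

- rules that satisfy average fair share exactly;
- maximizers of a fixed, additively separable, strictly concave welfare function;
- efficient rules that satisfy group fair share and some regularity conditions.

The second class includes the maximizer of $\sum_i u_i^{1-q}$, which is our objective with equal weights. The random weights are therefore essential. We avoid the other two bounds because our fairness guarantee is approximate and our efficiency guarantee is ex post.

Gibbard [12] and Hylland [15] show that exact truthfulness and ex post efficiency lead to random dictatorship. Brandt et al. [5] give a version with approximate efficiency. Our lower bound follows the classical line of argument and tracks the errors caused by approximate truthfulness.

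### 2.3 Privacy and truthfulness

McSherry and Talwar [20] introduced the exponential mechanism and observed that differential privacy implies approximate truthfulness. Birrell and Pass [2] develop approximate truthfulness for voting. Huang and Kannan [14] make the exponential mechanism for welfare exactly truthful by adding payments. Our density is of exponential type, but it is defined on welfare weights and favors low welfare.

Kearns et al. [18] introduced joint privacy, and Hsu et al. [13] achieve it for convex programs by perturbing dual variables. We take from these works the strategy of limiting an agent's influence on her environment and then showing that honesty is nearly optimal in a fixed environment. Kananian [16] points out that their dual decomposition approach does not directly apply to the public good program, and instead perturbs the common allocation. That difficulty is our starting point.

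Our concentration argument uses the Prékopa–Leindler inequality [22] in the manner of Maurey [19] and Bobkov and Ledoux [3].

## Chapter 3. Problem Formulation

Let $Z\subset\mathbb R^m$ be a nonempty compact convex set of allocations, and let $n\ge2$. A *utility* is a continuous concave function $u:Z\to\mathbb R_{\ge0}$ that is not identically zero. A mechanism $M$ maps $n$ reported utilities to a lottery $\pi$ over $Z$. We write $u(\pi)=\mathbb E_{z\sim\pi}[u(z)]$.

The *capacity model* is the case
$$Z=\{z\in[0,1]^m\mid s^Tz\le c\},$$
where sizes and capacity are positive, and utilities are nonnegative, continuous, concave, and nondecreasing on all of $[0,1]^m$. With linear utilities, this is the model of [16].

**Definition 1 (Incentive ratio).** *A mechanism $M$ has incentive ratio at most $\rho$ if, for every profile $(u_1,\dots,u_n)$, agent $i$, and utility $v$,*
$$u_i(M(v,u_{-i}))\le\rho\,u_i(M(u_i,u_{-i})).$$

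For utilities in $[0,1]$, ratio $1+\epsilon$ implies an additive gain of at most $\epsilon$. The multiplicative requirement is much stronger. For example, it cannot be met simply by running a manipulable rule with small probability and otherwise allocating nothing.

**Definition 2 (Efficiency and proportionality).** *A lottery $\pi$ is ex post Pareto efficient if, for almost every $z\sim\pi$, no $y\in Z$ has $u_i(y)\ge u_i(z)$ for all $i$ with some inequality strict. It is proportional if $u_i(\pi)\ge\frac1n\max_{y\in Z}u_i(y)$ for all $i$.*

Two versions of the core are in use. One scales a coalition's utilities, and the other scales its capacity.

**Definition 3 (Approximate core).** *A lottery $\pi$ is in the $\alpha$-core if there are no nonempty set $T$ of agents and $y\in Z$ such that*
$$\tfrac{|T|}{n}\,u_i(y)\ge\alpha\,u_i(\pi)\qquad\forall i\in T,$$
*with some inequality strict. In the capacity model, $\pi$ is in the capacity $\alpha$-core if there are no nonempty $T$ and $y\in[0,1]^m$ such that $s^Ty\le\frac{|T|}nc$ and $u_i(y)\ge\alpha u_i(\pi)$ for all $i\in T$, with some inequality strict.*

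By concavity, allowing the coalition to deviate to a lottery changes nothing.

**Definition 4 (Proportional fairness [8]).** *A lottery $\pi$ is $\alpha$-proportionally fair if every $u_i(\pi)$ is positive and*
$$\sum_{i=1}^n\frac{u_i(y)}{u_i(\pi)}\le\alpha n\qquad\forall y\in Z.$$

Such a lottery is in the $\alpha$-core, since a blocking coalition alone would contribute more than $\alpha n$ to the sum. By the AM–GM inequality, it also approximates the optimal Nash welfare $(\prod_iu_i)^{1/n}$ within a factor $\alpha$.

## Chapter 4. Algorithm

The mechanism has one parameter $q\in(0,1/4]$. Throughout, we write
$$r=1-q,\qquad \eta=q^{-q/r}.$$
The quantity $\eta$ increases with $q$, so $1<\eta\le4^{1/3}$. The letter $C$ denotes an absolute constant, at least 1, whose value may change between occurrences.

For weights $w\in\mathbb R_{>0}^n$, define the optimal weighted welfare
$$W(w)=\max_{z\in Z}\sum_{j=1}^n w_j\,u_j(z)^r. \tag{4.1}$$
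Let $z(w)$ be the maximizer of smallest Euclidean norm. Any other measurable tie-breaking rule works as well.

---

**Algorithm 1: Allocation with random welfare weights**

**parameter:** $q\in(0,1/4]$.

**input:** reported utilities $u_1,\dots,u_n$.

1. Draw $w\in\mathbb R_{>0}^n$ with density proportional to
$$e^{-W(w)}\prod_{j=1}^n w_j^{\,q-1}. \tag{4.2}$$
2. Solve the concave program (4.1) for these weights.

**output:** $z(w)$.

---

The function (4.2) is integrable because $W(w)\ge\frac1n\sum_jw_j\max_Zu_j^r$. Rescaling a report only rescales the corresponding weight, so utilities need no normalization.

In the variables $\ln w_j$, the density is log-concave, and evaluating it up to normalization requires one concave maximization. Our theorems concern the exact mechanism. We do not analyze the running time of a finite-precision implementation.

**Theorem 5.** *For every $q\in(0,1/4]$, every $n\ge2$, and every $Z$ as in §3, Algorithm 1 has the following properties.*

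1. *Its incentive ratio is at most $\exp(Cq\ln(1/q))$.*
2. *Its output lottery is $(5/q)$-proportionally fair, and hence in the $(5/q)$-core. In the capacity model, it is also in the capacity $(10/q)$-core.*
3. *Its output lottery is ex post Pareto efficient and proportional.*

*In particular, for $\epsilon\in(0,1/2]$, taking $q$ to be a sufficiently small constant multiple of $\epsilon/\ln(1/\epsilon)$ gives incentive ratio at most $1+\epsilon$ and core factors $O(\epsilon^{-1}\log(1/\epsilon))$.*

Part 1 is Theorem 14, and parts 2 and 3 are Theorem 17.

**Corollary 6.** *Let $\epsilon\in(0,1/2]$. Incentive ratio at most $1+\epsilon$, proportionality, and $O(\epsilon^{-1}\log(1/\epsilon))$-proportional fairness are achieved together by:*

1. *a deterministic mechanism for linear utilities in the capacity model, whose output also lies in the capacity $O(\epsilon^{-1}\log(1/\epsilon))$-core;*
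2. *a randomized mechanism for any finite set of alternatives with arbitrary nonzero, nonnegative utilities.*

*Proof.* For the first claim, output $\mathbb E[z(w)]$. This preserves every linear utility, although it need not preserve Pareto efficiency. For the second, let $Z$ be the simplex of lotteries over the alternatives, and draw an alternative from $z(w)$. □

## Chapter 5. Privacy

### 5.1 Preliminaries

Fix an agent $i$ and the reports of the others. Write $b=w_i$ and $p=(w_j)_{j\ne i}$, and define
$$W_0(p)=\max_{z\in Z}\sum_{j\ne i}p_ju_j(z)^r,\qquad \ell_p(z)=W_0(p)-\sum_{j\ne i}p_ju_j(z)^r.$$
Here $\ell_p(z)$ is the loss that $z$ imposes on the other agents. It is a convex function of $z$ with minimum zero.

For a report $v$ of agent $i$ and a number $K>0$, define
$$\sigma_v(b)=\max_{z\in Z}\big(b\,v(z)^r-\ell_p(z)\big),\qquad B_v(p,K)=\min_{z:\,v(z)>0}\frac{K+\ell_p(z)}{v(z)^r}. \tag{5.1}$$
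We suppress the dependence of $\sigma_v$ on $p$. The minimum is attained and positive. The function $\sigma_v$ is convex, nondecreasing, and Lipschitz, with $\sigma_v(0)=0$. Under report $v$,
$$W(w)=W_0(p)+\sigma_v(b),\qquad \sigma_v(b)\le K\iff b\le B_v,\qquad \sigma_v(B_v)=K. \tag{5.2}$$

The algorithm's output $z$ attains the maximum in (5.1), so $v(z)^r$ is a subgradient of $\sigma_v$ at $b$. Hence, for almost every $b$,
$$v(z)^r=\sigma_v'(b),\qquad \ell_p(z)=b\,\sigma_v'(b)-\sigma_v(b). \tag{5.3}$$

Let $\mu$ be the distribution of $p$ with density proportional to $e^{-W_0(p)}\prod_{j\ne i}p_j^{q-1}$. Let $\mathbb P_0$ be the distribution of $(p,K)$ in which $p\sim\mu$ and $K$ is an independent exponential variable with mean 1. Neither depends on agent $i$'s report. We call $(p,K)$ her *environment*.

**Lemma 7.** *Run Algorithm 1 with report $v$, and set $K=\sigma_v(b)+\xi$, where $\xi$ is an independent exponential variable with mean 1. The resulting distribution $\mathbb P_v$ of $(p,K)$ satisfies*
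$$\frac{d\mathbb P_v}{d\mathbb P_0}=\frac{B_v^q}{\mathbb E_0[B_v^q]}. \tag{5.4}$$
*Given $(p,K)$, we have $b=tB_v$, where $t$ has density $qt^{q-1}$ on $(0,1)$.*

*Proof.* By (5.2), the joint density of $(p,b,K)$ is proportional to
$$e^{-W_0(p)}\prod_{j\ne i}p_j^{q-1}\cdot e^{-K}\cdot b^{q-1}\,\mathbf 1[b\le B_v(p,K)].$$
Integrating over $b$ gives both claims. □

### 5.2 Privacy of the weights

By (5.4), agent $i$ can influence her environment only through the fluctuations of $B_v$. We bound these fluctuations uniformly in $n$, $m$, and $v$. Put $\beta_v(p)=B_v(p,1)$. Then
$$\min(1,K)\,\beta_v\le B_v\le\max(1,K)\,\beta_v. \tag{5.5}$$
For two weight vectors, define
$$D(p,p')=W_0(p)+W_0(p')-2W_0\big(\sqrt{pp'}\big),$$
where the product and square root are taken coordinatewise.

The next lemma is the reason for using an exponent $r<1$. Its proof is in Appendix A.

**Lemma 8.** *For all $p,p'\in\mathbb R^{n-1}_{>0}$ and every utility $v$, we have $D(p,p')\ge0$ and*
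$$\beta_v(p')\le\frac{66}{q}\,\big(1+D(p,p')\big)\,\beta_v(p).$$

**Lemma 9 (Prékopa–Leindler [22]).** *If $f,g,h:\mathbb R^k\to\mathbb R_{\ge0}$ are integrable and $h(\frac{x+x'}2)\ge\sqrt{f(x)g(x')}$ for all $x,x'$, then $(\int h)^2\ge\int f\int g$.*

**Lemma 10.** *Let $\bar\beta_v$ be a median of $\beta_v$ under $\mu$, and set*
$$R_v=\max\big(\beta_v/\bar\beta_v,\ \bar\beta_v/\beta_v\big),\qquad Y_v=B_v/\bar\beta_v.$$
*Then $\mathbb E_0[R_v^4]\le Cq^{-4}$ and $\mathbb E_0[Y_v^{\pm1/2}]\le Cq^{-1/2}$.*

*Proof.* In the coordinates $x=\ln p$, the measure $\mu$ has density $e^{-V(x)}$, where
$$V(x)=W_0(e^x)-q\sum_{j\ne i}x_j+\text{constant}.$$
Consequently,
$$V(x)+V(x')-2V\big(\tfrac{x+x'}2\big)=D(p,p').$$
Suppose $D\ge d$ on $\mathcal A\times\mathcal B$, for measurable sets $\mathcal A$ and $\mathcal B$. Apply Lemma 9 in these coordinates with $f=\mathbf 1_{\mathcal A}e^{-V}$, $g=\mathbf 1_{\mathcal B}e^{-V}$, and $h=e^{-V-d/2}$. It gives
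$$\mu(\mathcal A)\,\mu(\mathcal B)\le e^{-d}.$$

For $d\ge0$, Lemma 8 lets us take $\mathcal A=\{\beta_v\le\bar\beta_v\}$ and $\mathcal B=\{\beta_v\ge\frac{66}q(1+d)\bar\beta_v\}$. Since $\mu(\mathcal A)\ge1/2$, we get $\mu(\mathcal B)\le2e^{-d}$. The lower tail is bounded in the same way, using the set $\{\beta_v\ge\bar\beta_v\}$. Thus
$$\mu\big(R_v\ge\tfrac{66}{q}(1+d)\big)\le4e^{-d},$$
which proves the first claim.

By (5.5), $Y_v^{\pm1/2}\le\max(K,1/K)^{1/2}R_v^{1/2}$. The two factors are independent under $\mathbb P_0$, and the first has finite mean. The second claim follows. □

**Theorem 11.** *Let $v$ and $v'$ be any two reports of agent $i$.*

1. *If a function $F(p,K)\ge0$ satisfies $\mathbb E_0[F^2]^{1/2}\le L\,\mathbb E_0[F]<\infty$ for some $L\ge1$, then*
$$\mathbb E_v[F]\le(CL/q)^{16q}\;\mathbb E_{v'}[F].$$
2. *For $2\le\tau\le1/(4q)$, the Rényi divergence of order $\tau$ between the distributions of $w_{-i}$ under $v$ and $v'$ is at most $Cq\ln(1/q)$.*

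Part 2 says that the weights satisfy the joint version of Rényi differential privacy [21]. Part 1 is the form needed for truthfulness.

*Proof.* For part 1, we may assume $\mathbb E_0[F]>0$. Let $\mathbb E_F$ denote expectation under the density $F/\mathbb E_0[F]$ relative to $\mathbb P_0$. By Cauchy–Schwarz and Lemma 10,
$$\mathbb E_F[Y_v^{\pm1/4}]\le L\,\mathbb E_0[Y_v^{\pm1/2}]^{1/2}\le N,\qquad\text{where }N=CL/q.$$
The function $x^{4q}$ is concave and $x^{-4q}$ is convex. Jensen's inequality therefore gives
$$N^{-4q}\le\mathbb E_F[Y_v^q]\le N^{4q}.$$
The constant function 1 also satisfies the hypothesis, so the same bounds hold for $\mathbb E_0[Y_v^q]$. By (5.4),
$$\frac{\mathbb E_v[F]}{\mathbb E_0[F]}=\frac{\mathbb E_F[Y_v^q]}{\mathbb E_0[Y_v^q]}\in[N^{-8q},N^{8q}].$$
Applying this to both reports proves part 1.

For part 2, let $\Lambda=Cq^{-1/2}$ be the bound in Lemma 10. For either report, Jensen's inequality gives $\mathbb E_0[Y^\theta]\le\Lambda^{2|\theta|}$ when $|\theta|\le1/2$, and also $\mathbb E_0[Y^q]\ge\Lambda^{-2q}$. By Cauchy–Schwarz,
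$$\mathbb E_{v'}\Big[\Big(\frac{d\mathbb P_v}{d\mathbb P_{v'}}\Big)^{\tau}\Big]=\mathbb E_0\big[Y_v^{q\tau}\,Y_{v'}^{-q(\tau-1)}\big]\,\frac{\mathbb E_0[Y_{v'}^q]^{\tau-1}}{\mathbb E_0[Y_v^q]^{\tau}}\le\Lambda^{4q(2\tau-1)}.$$
The divergence is the logarithm of the left side divided by $\tau-1$, so it is at most $12q\ln\Lambda$. Discarding $K$ cannot increase it. □

## Chapter 6. Truthfulness

### 6.1 A fixed environment

Let $u=u_i$ be agent $i$'s true utility, and fix $(p,K)$. For a report $v$, let $z_v(t)$ be the output when her weight is $tB_v$. With $t$ distributed as in Lemma 7, define
$$J_v=\mathbb E_t\big[u(z_v(t))\big],\qquad H_v=\mathbb E_t\big[u(z_v(t))^r\big],\qquad A=K/B_u.$$
Thus $J_v$ is her true expected utility from reporting $v$ in this environment. We first bound the utility of every allocation she can reach.

**Lemma 12.** *For every report $v$ and $t\in(0,1)$, we have $u(z_v(t))^r\le A/q$.*

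*Proof.* Write $z=z_v(t)$, $b=tB_v$, and $\omega=b\,v(z)^r$. Choose $z_0$ with $\ell_p(z_0)=0$, and compare $z$ with $(1-\theta)z+\theta z_0$. Since $v$ is concave and nonnegative and $\ell_p$ is convex, optimality of $z$ gives
$$(1-\theta)^r\omega-(1-\theta)\ell_p(z)\le\omega-\ell_p(z).$$
Differentiating at $\theta=0$ yields $\ell_p(z)\le r\omega$.

We also have $\omega=\sigma_v(b)+\ell_p(z)\le K+\ell_p(z)$, so $\ell_p(z)\le rK/q$. By the definition of $B_u$,
$$u(z)^r\le\frac{K+\ell_p(z)}{B_u}\le\frac{K}{qB_u}.\qquad\square$$

**Lemma 13.** *In every environment and for every report $v$,*
$$J_v\le\frac{\eta^2}{r}\,J_u,\qquad\qquad \frac q\eta\,A^{1/r}\le J_u\le\eta\,A^{1/r}.$$

*Proof.* We compare the two reports at the same value of $t$. Set
$$\phi_v(t)=\sigma_v(tB_v)/t.$$
By convexity and (5.2), $0\le\phi_v\le K$ and $\phi_v(1)=K$. By (5.3), $\ell_p(z_v(t))=t^2\phi_v'(t)$ for almost every $t$.

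The definition of $\sigma_u$ gives
$$tB_u\,u(z_v(t))^r-\ell_p(z_v(t))\le\sigma_u(tB_u),$$
with equality when $v=u$. Dividing by $t$,
$$B_u\,u(z_v(t))^r\le\phi_u(t)+t\phi_v'(t). \tag{6.1}$$
The function $\phi_v$ is bounded and locally Lipschitz on $(0,1]$, so integration by parts gives
$$\mathbb E_t[t\phi_v'(t)]=q\int_0^1t^q\phi_v'(t)\,dt=qK-q\,\mathbb E_t[\phi_v].$$
Taking expectations in (6.1), we obtain
$$B_uH_v\le\mathbb E_t[\phi_u]+qK,\qquad B_uH_u=r\,\mathbb E_t[\phi_u]+qK.$$
It follows that
$$H_v\le H_u/r,\qquad qA\le H_u\le A. \tag{6.2}$$

It remains to pass from $u^r$ to $u$. Since $u=u^r\cdot(u^r)^{q/r}$, Lemma 12 gives
$$J_v\le\eta A^{q/r}H_v.$$
By Jensen's inequality and (6.2),
$$J_u\ge H_u^{1/r}\ge(qA)^{q/r}H_u=\eta^{-1}A^{q/r}H_u.$$
These two bounds and (6.2) imply all the claims. □

### 6.2 Incentive ratio of Algorithm 1

**Theorem 14.** *For $q\in(0,1/4]$, Algorithm 1 has incentive ratio at most $\exp(Cq\ln(1/q))$.*

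*Proof.* We verify that $F=J_u$ satisfies the hypothesis of Theorem 11.

By (5.5), $\bar\beta_uA\le\max(1,K)R_u$. Since $2/r\le4$, Lemmas 10 and 13 give
$$\bar\beta_u^{2/r}\,\mathbb E_0[J_u^2]\le\eta^2\,\mathbb E_0\big[\max(1,K)^4R_u^4\big]\le Cq^{-4}.$$
The event $\{K\ge1,\ \beta_u\le\bar\beta_u\}$ has $\mathbb P_0$-probability at least $1/(2e)$. On this event, (5.5) gives $\bar\beta_uA\ge1$. By Lemma 13,
$$\bar\beta_u^{1/r}\,\mathbb E_0[J_u]\ge\frac{q}{2e\eta}.$$
The hypothesis therefore holds with $L=Cq^{-3}$.

By Lemma 7, agent $i$'s expected utility from report $v$ is $\mathbb E_v[J_v]$. Lemma 13 and Theorem 11 give
$$\mathbb E_v[J_v]\le\frac{\eta^2}r\,\mathbb E_v[J_u]\le\frac{\eta^2}r\,(Cq^{-4})^{16q}\;\mathbb E_u[J_u].$$
The last expectation is her truthful utility. The logarithm of the factor in front of it is $O(q\ln(1/q))$. □

## Chapter 7. Fairness

In this chapter, all agents report truthfully and $\pi$ is the output lottery. For $z=z(w)$, put
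$$\omega_j=w_ju_j(z)^r,\qquad \lambda_j=w_ju_j(z)^{-q}.$$
Then $\sum_j\omega_j=W(w)$ and $\lambda_ju_j(z)=\omega_j$. The next lemma shows that $\lambda_j$ is finite and records the optimality condition for (4.1).

**Lemma 15.** *All maximizers of (4.1) give the same utilities, and these utilities are positive. Suppose that, for some numbers $d_1,\dots,d_n$ and all small $t>0$, there is $z_t\in Z$ with $u_j(z_t)\ge u_j(z)+td_j$ for every $j$. Then $\sum_j\lambda_jd_j\le0$.*

*Proof.* Uniqueness of the utilities follows from strict concavity of $x^r$. If $u_j(z)=0$, move a fraction $t$ of the way toward a point where $u_j$ is positive. Term $j$ gains at least a positive multiple of $t^r$, while the other terms lose $O(t)$. This contradicts optimality.

For the last claim, differentiate $\sum_jw_j(u_j(z)+td_j)^r\le W(w)$ at $t=0$, where equality holds. □

Taking $z_t=(1-t)z+ty$ gives
$$\sum_j\lambda_ju_j(y)\le W(w)\qquad\forall y\in Z. \tag{7.1}$$
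To turn this into proportional fairness, we show that an agent with low expected utility has a high expected multiplier.

**Lemma 16.** *For every agent $i$, we have $\mathbb E[\omega_i]=q$ and $\mathbb E[\lambda_i]\,u_i(\pi)\ge q^2/5$.*

*Proof.* We use the notation of §5 and §6 with $u=u_i$. Given $p$, the weight $b$ has density proportional to $b^{q-1}e^{-\sigma_u(b)}$, and $\omega_i=b\sigma_u'(b)$ by (5.3). Since $\sigma_u$ grows linearly at infinity, integration by parts gives
$$\int_0^\infty b^q\sigma_u'(b)\,e^{-\sigma_u(b)}\,db=q\int_0^\infty b^{q-1}e^{-\sigma_u(b)}\,db.$$
This proves the first claim.

Now condition on $(p,K)$. Lemma 12 gives $u(z)^q\le\eta A^{q/r}$, and $\mathbb E_t[t]=q/(1+q)$. Hence
$$\mathbb E[\lambda_i\mid p,K]\ge\frac{qB_u}{(1+q)\,\eta A^{q/r}}.$$
Using Lemma 13 and $AB_u=K$,
$$\mathbb E[\lambda_i\mid p,K]\cdot J_u\ge\frac{q^2K}{(1+q)\eta^2}.$$
In Lemma 7 we have $K\ge\xi$, so $\mathbb E[\sqrt K]^2\ge\Gamma(3/2)^2>3/4$. By Cauchy–Schwarz,
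$$\mathbb E[\lambda_i]\,u_i(\pi)\ge\frac{q^2\,\mathbb E[\sqrt K]^2}{(1+q)\eta^2}\ge\frac{(3/4)\,q^2}{(5/4)\,4^{2/3}}\ge\frac{q^2}5.\qquad\square$$

**Theorem 17.** *For $q\in(0,1/4]$, the lottery $\pi$ is ex post Pareto efficient, proportional, and $(5/q)$-proportionally fair. In the capacity model, it lies in the capacity $(10/q)$-core.*

*Proof.* **Efficiency.** All weights are positive, so a Pareto improvement would increase the objective in (4.1).

**Proportionality.** By (7.1), $u_i(z)\ge(\omega_i/W)\,u_i(y)$ for every $y\in Z$. Write $w=a\hat w$, where $\hat w$ lies in the unit simplex. Since $W$ is homogeneous, the conditional density of $a$ is proportional to $a^{qn-1}e^{-aW(\hat w)}$. Thus $W(w)$ has a Gamma distribution with mean $qn$ and is independent of $\hat w$. The ratio $\omega_i/W$ depends only on $\hat w$, so
$$q=\mathbb E[\omega_i]=qn\,\mathbb E[\omega_i/W].$$
Therefore $u_i(\pi)\ge u_i(y)/n$. In particular, $u_i(\pi)>0$.

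**Proportional fairness.** Take expectations in (7.1) and apply Lemma 16:
$$\frac{q^2}5\sum_j\frac{u_j(y)}{u_j(\pi)}\le\sum_j\mathbb E[\lambda_j]\,u_j(y)\le\mathbb E[W]=qn.$$

**Capacity core.** Fix a nonempty coalition $T$, let $\theta=|T|/n$, and let $y\in[0,1]^m$ satisfy $s^Ty\le\theta c$. Write $z\vee y$ for the coordinatewise maximum. For $0<t\le1/2$, define
$$z_t=(1-t-t\theta)\,z+t\,(z\vee y).$$
This is a convex combination of $z$, $z\vee y$, and $0$, and
$$s^Tz_t\le(1-t\theta)\,s^Tz+t\,s^Ty\le c.$$
So $z_t\in Z$, and Lemma 15 applies with $d_j=u_j(z\vee y)-(1+\theta)u_j(z)$. It gives
$$\sum_j\lambda_j\big(u_j(z\vee y)-u_j(z)\big)\le\theta W.$$
By monotonicity, every summand is nonnegative and $u_j(z\vee y)\ge u_j(y)$. Hence
$$\sum_{j\in T}\lambda_ju_j(y)\le\theta W+\sum_{j\in T}\omega_j.$$
The right side has expectation $2q|T|$. Lemma 16 now gives
$$\sum_{j\in T}\frac{u_j(y)}{u_j(\pi)}\le\frac{10}q\,|T|,$$
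so $T$ cannot block with factor $10/q$. □

## Chapter 8. Lower Bound

The core factor in Theorem 5 grows as $\epsilon$ decreases. We show that polynomial growth is necessary for ex post Pareto efficient mechanisms.

**Theorem 18.** *Let $n\ge3$ and $0<\epsilon\le1/(512n^5)$. Consider the capacity model with $n+1$ goods of unit size, $c=1$, and linear utilities. If an ex post Pareto efficient mechanism has incentive ratio at most $1+\epsilon$ and always outputs a lottery in the $\alpha$-core, then $\alpha\ge n/10$. Consequently, for such mechanisms, a core factor valid for all $n$ and $m$ must be $\Omega(\epsilon^{-1/5})$.*

*Proof.* Identify each output lottery with its mean. By efficiency, the mean uses all the capacity and gives nothing to a good that is Pareto dominated by another good. Average the mechanism over all relabelings of agents and goods. This preserves these two properties and the incentive ratio. We use the averaged mechanism until the last step.

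Put $\gamma=(1+\epsilon)^n-1\le2n\epsilon\le1/(256n^4)$. Changing reports one at a time gives the following fact:

(∗) If several agents have the same utility vector in $[0,1]^{n+1}$, a joint misreport raises their utility by at most $\gamma$.

Let $e_j$ be the $j$th unit vector. Let $f(k)$ be the share of good 1 when $k$ agents report $e_1$ and the rest report $e_2$. By symmetry, $f(k)+f(n-k)=1$.

**A single agent controls almost $1/n$ of the capacity.** Let $\theta=\sqrt\gamma$. Divide the agents into three nonempty groups of sizes $k_1,k_2,k_3$, with utilities
$$e_1+(1-\theta)e_2,\qquad e_2+(1-\theta)e_3,\qquad e_3+(1-\theta)e_1.$$
Let $x$ be the output. Let $x'$ be the output when group 1 reports $e_2$, and $x''$ the output when groups 1 and 2 both report $e_2$. Both $x'$ and $x''$ use only goods 2 and 3, because good 3 dominates all the rest.

Apply (∗) first to group 3 with true utility $e_3$, and then to groups 2 and 1 with the utilities above. We obtain
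$$x_3''\le f(k_3)+\gamma,\qquad x_3'\le x_3''+\gamma/\theta,\qquad(1-\theta)(1-x_3')\le1-x_3+\gamma.$$
Thus $x_3\le f(k_3)+4\sqrt\gamma$. The corresponding bounds for $x_1$ and $x_2$ follow by cyclic symmetry. Since $x_1+x_2+x_3=1$,
$$f(k_1+k_2)=1-f(k_3)\le f(k_1)+f(k_2)+12\sqrt\gamma.$$
Iterating with $k_2=1$ and using $f(n-1)+f(1)=1$, we get
$$nf(1)\ge1-12n\sqrt\gamma. \tag{8.1}$$

**Little capacity remains for a compromise.** Let $o=n+1$, and let $x^*$ be the output when each agent $i$ has utility $u_i=e_i+\frac12e_o$.

Fix $i$ and keep her report at $u_i$. Let $y$ be the output when all others report $e_o$, and $y'$ the output when all others report $\mathbf 1-e_i$. Both outputs use only goods $i$ and $o$. Consider three deviations:

- from the profile of $y$, agent $i$ reports $e_i$;
- from the profile of $y$, the others report $\mathbf 1-e_i$;
- from the profile of $y'$, each other agent $j$ reports $u_j$.

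By (∗), these give, respectively,
$$y_i\ge f(1)-2\gamma,\qquad y_i'\ge y_i-\gamma,\qquad x_i^*\ge y_i'-\gamma.$$
Summing over $i$ and using (8.1),
$$x_o^*\le12n\sqrt\gamma+4n\gamma\le16n\sqrt\gamma\le1/n.$$

**The compromise blocks.** On some relabeling of this profile, the original mechanism gives at most $1/n$ to the compromise good. At least half the agents have at most $2/n$ allocated to their own good, so their utility is at most $5/(2n)$. If these agents propose the compromise good, each has scaled utility at least $1/4$. They therefore block whenever $\alpha<n/10$.

The last claim follows by taking $n=\lfloor(512\epsilon)^{-1/5}\rfloor$ for small $\epsilon$. □

Theorems 5 and 18 show that the best core factor for ex post Pareto efficient mechanisms, uniformly over all markets, is polynomial in $1/\epsilon$. We have not determined the exponent, which lies between $1/5$ and $1$.

## Appendix A. Lemmas

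### A.1 Two elementary inequalities

**Lemma 19.** *For $a,a'\ge0$,*
$$\Big(\frac{a+a'}2\Big)^r-\frac{a^r+a'^r}2\ge\frac q{16}\big(a^{r/2}-a'^{r/2}\big)^2. \tag{A.1}$$
*For numbers $p,p',x,M\ge0$,*
$$(p'-p)(x-M)\le2\big(\sqrt{p'}-\sqrt p\big)^2x+4p\big(\sqrt x-\sqrt M\big)^2. \tag{A.2}$$

*Proof.* For (A.1), assume $a'\le a$ and $a>0$. On $(a',a)$, the second derivative of $t^r$ is at most $-rq\,a^{r-2}$. The left side is therefore at least $\frac{rq}8a^r(1-a'/a)^2$. Now use $r\ge1/2$ and $1-a'/a\ge1-(a'/a)^{r/2}\ge0$.

For (A.2), put $d=|\sqrt{p'}-\sqrt p|$ and $g=|\sqrt x-\sqrt M|$. The left side is positive in only two cases.

If $p'>p$ and $x>M$, then $p'-p=d^2+2d\sqrt p$ and $x-M\le\min(x,2g\sqrt x)$. The left side is at most
$$d^2x+4dg\sqrt{px}\le2d^2x+4pg^2.$$

If $p'<p$ and $x<M$, then $M-x=g^2+2g\sqrt x$ and $p-p'\le\min(p,2d\sqrt p)$. The left side is at most
$$pg^2+4dg\sqrt{px}\le2d^2x+3pg^2.\qquad\square$$

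### A.2 Proof of Lemma 8

*Proof.* All sums are over $j\ne i$, and $D=D(p,p')$. Let $\bar z$ attain $W_0(\sqrt{pp'})$, and put $x_j=u_j(\bar z)^r$. Expanding the square shows that
$$D=\ell_p(\bar z)+\ell_{p'}(\bar z)+\sum_j\Big(\sqrt{p_j'}-\sqrt{p_j}\Big)^2x_j. \tag{A.3}$$
Each term is nonnegative, so $D\ge0$.

Let $z$ attain the minimum defining $\beta_v(p)$, and let $z^\circ=(z+\bar z)/2$. We will bound the loss of $z^\circ$ under $p'$. Define
$$y_j=u_j(z)^r,\qquad M_j=\Big(\frac{u_j(z)+u_j(\bar z)}2\Big)^r,\qquad \Delta_j=M_j-\frac{x_j+y_j}2\ge0.$$
By concavity, $M_j\le u_j(z^\circ)^r$, and so $\sum_jp_jM_j\le W_0(p)$. Hence
$$\sum_jp_j\Delta_j\le\frac{\ell_p(z)+\ell_p(\bar z)}2\le\frac{\ell_p(z)+D}2.$$
Since $M_j$ lies between $x_j$ and $y_j$, (A.1) gives
$$\sum_jp_j\big(\sqrt{x_j}-\sqrt{M_j}\big)^2\le\frac{16}q\sum_jp_j\Delta_j\le\frac8q\big(\ell_p(z)+D\big). \tag{A.4}$$
Since $\Delta_j\ge0$, we also have
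$$\sum_jp_j(x_j-M_j)\le\frac12\sum_jp_j(x_j-y_j)\le\frac{\ell_p(z)}2. \tag{A.5}$$

Apply (A.2) to each coordinate, and then use (A.3)–(A.5):
$$\begin{aligned}
\ell_{p'}(z^\circ)&\le\ell_{p'}(\bar z)+\sum_jp_j(x_j-M_j)+\sum_j(p_j'-p_j)(x_j-M_j)\\
&\le2D+\frac{\ell_p(z)}2+\frac{32}q\big(\ell_p(z)+D\big)\\
&\le\frac{33}q\big(\ell_p(z)+D\big).
\end{aligned}$$

Finally, $v$ is concave and nonnegative, so $v(z^\circ)^r\ge v(z)^r/2>0$. Therefore
$$\beta_v(p')\le\frac{1+\ell_{p'}(z^\circ)}{v(z^\circ)^r}\le\frac{66}q\cdot\frac{1+\ell_p(z)+D}{v(z)^r}\le\frac{66}q\,(1+D)\,\beta_v(p).\qquad\square$$
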